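# LOWER BOUNDS ON THE SIZE OF POLYNOMIAL FORMULATIONS OF THE ℓ₀-NORM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The half complementarity formulation expresses the ℓ₀-norm of an $n$-vector exactly, using $n$ auxiliary variables and $O(n)$ constraints of degree at most two. We ask how much smaller an exact formulation can be if arbitrary nonconvex polynomials are allowed. We prove that a formulation of degree $d$ with $r\ge1$ auxiliary variables, $N$ inequalities and any number of equations satisfies $n\le C\,d\,r\log^3(1+d+N/r)$, where $C$ is an absolute constant. Hence, among formulations of bounded degree with $O(n)$ inequalities, the half complementarity formulation has the least number of auxiliary variables up to a constant factor. When the number of inequalities is polynomial, a construction shows that the lower bound is sharp up to logarithmic factors for every degree $2\le d\le n$. A corresponding lower bound holds for cardinality constraints.

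**Key words:** *ℓ₀-norm minimization, complementarity constraints, extended formulations, lower bounds*

**Mathematics Subject Classification:** *90C33, 90C26, 14P10, 68Q17*

## 1 Introduction

The ℓ₀-norm $\|x\|_0$ counts the nonzero entries of $x\in\mathbb R^n$. Although it is discontinuous, it is the optimal value of a smooth program. Feng, Mitchell, Pang, Shen and Wächter [9] gave several such programs and found that standard nonlinear programming solvers often compute very sparse solutions from them. Their full complementarity formulation has $3n$ auxiliary variables and comes in quadratic and quartic versions. Their *half complementarity formulation* has only $n$:

$$
\begin{array}{ll}
\underset{\xi\in\mathbb R^n}{\text{minimize}} & \displaystyle\sum_{i=1}^n(1-\xi_i)\\
\text{subject to} & 0\le \xi_i\le 1\quad\text{and}\quad \xi_ix_i=0,\qquad i=1,\dots,n.
\end{array}\tag{1.1}
$$

The related formulations studied in [5, 13, 18] also spend at least one auxiliary variable on each entry of $x$. This paper examines how far that number can be reduced.

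For mixed-integer convex formulations, the midpoint lemma of Lubin, Vielma and Zadik [15] shows that $n$ integer variables are needed. Such bounds do not survive the admission of other nonconvex constraints. For example, Huchette and Vielma [12] select among any number of alternatives with two control variables restricted to points on a parabola. Nor does a bound follow by restricting $x$ to binary vectors, on which the ℓ₀-norm is linear. We know of no published lower bound for general polynomial formulations.

The results are stated in Section 1.1. Section 2 constructs small formulations and treats two special classes by elementary means. Section 3 contains the main tool, which limits how the number of zeros of a polynomial can depend on the support of $x$. In Section 4 we apply it to the stationary points of a relaxed formulation, and in Section 5 we deduce the lower bound. Section 6 describes what remains open.

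### 1.1 Main results

By a *formulation* we mean a parametric program

$$
\begin{array}{lll}
\underset{y\in\mathbb R^r}{\text{minimize}} & f(x,y)\\
\text{subject to} & q_j(x,y)\ge0, & j=1,\dots,N\\
\text{and} & h_l(x,y)=0, & l\in\mathcal E,
\end{array}\tag{1.2}
$$

where $r,d\ge1$, the set $\mathcal E$ is finite, and all functions are real polynomials of total degree at most $d$. It is *exact* if, for every $x\in[0,1]^n$, the minimum is attained and equals $\|x\|_0$. We assume no convexity, constraint qualification or bound on $y$, and we require nothing of local minimizers. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

**Theorem 1.1.** *There is an absolute constant $C$ such that every exact formulation satisfies*

$$
n\le C\,d\,r\,\log^3\Big(1+d+\frac Nr\Big).
$$

Let $r^*(n,d,N)$ be the least $r$ for which there is an exact formulation of degree at most $d$ with at most $N$ inequalities.

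**Corollary 1.2.** *Let $n\ge4$ and $2\le d\le n$. The following statements hold with positive constants $c,C'$ that depend only on $K$.*

(a) *For $K\ge17$,*

$$
\frac{c\,n}{d\log^3d}\le r^*(n,d,Kn)\le\frac{C'n}{d}.
$$

(b) *For $K\ge3$,*

$$
\frac{c\,n}{d\log^3n}\le r^*(n,d,n^K)\le\frac{C'n\log d}{d\log n}.
$$

For fixed $d$, part (a) shows that (1.1) is optimal up to a constant factor among formulations with $O(n)$ inequalities. Part (b) shows that a polynomial number of inequalities saves at least a logarithmic factor and at most its cube.

Theorem 1.1 follows from a bound for a single cardinality constraint. We have not tried to optimize the constant.

**Theorem 1.3.** *Let $r,d\ge1$ and $0\le k\le n$ be integers, and let $q_1,\dots,q_N$ be real polynomials on $\mathbb R^n\times\mathbb R^r$ of degree at most $d$. Suppose that for all $x\in[0,1]^n$,*

$$
\|x\|_0\le k\iff \text{there is } y\in\mathbb R^r \text{ with } q_j(x,y)\ge0,\ j=1,\dots,N.\tag{1.3}
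$$

*Then $\min\{k/d,\ n-k\}\le10^6\,r\lambda^3$, where $\lambda=\lceil\log(8d(1+N/r))\rceil$.*

The proof draws on several known ideas. Relating Euler characteristics to critical points is in the spirit of Kashiwara's index theorem [14], and applying Bézout's inequality to gradients goes back to Baur and Strassen [3]. Section 4 uses the critical point method of real algebraic geometry [2]. Section 5 uses random restrictions [10] and the polynomial method of circuit complexity [1, 4, 16, 17]. The new step that connects them is Proposition 3.2.

## 2 Formulations with Few Auxiliary Variables

### 2.1 A construction

Let $\mathcal C=\{c_1<\dots<c_e\}$ and $u>0$. The condition $y\in u\,\mathcal C$ is equivalent to the $e+1$ inequalities

$$
c_1u\le y\le c_eu,\qquad (y-c_iu)(y-c_{i+1}u)\ge0,\quad 1\le i<e.\tag{2.1}
$$

Thus, as in [12], one variable can select among many alternatives. We use it to select the numbers of nonzeros in several blocks of $x$.

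Fix integers $g,m\ge1$. Partition $[n]$ into $\lceil n/g\rceil$ blocks of size at most $g$, and collect these into $\nu=\lceil n/(gm)\rceil$ groups of at most $m$ blocks. A *profile* $\kappa$ of a group assigns a number $\kappa_B\in\{0,\dots,g\}$ to each of its blocks $B$. Put $|\kappa|=\sum_B\kappa_B$. Give the profiles of group $j$ distinct codes

$$
c_j(\kappa)\in\Big[\,|\kappa|,\ |\kappa|+\frac1{2\nu}\Big),
$$

and let $\mathcal C_j$ be the set of these codes. Write $e_p(x_B^2)$ for the $p$th elementary symmetric polynomial in the numbers $x_i^2$, $i\in B$. Consider

$$
\begin{array}{ll}
\underset{t,\,u,\,y_1,\dots,y_\nu}{\text{minimize}} & t\\
\text{subject to} & u\ge1,\quad t\in\{0,\dots,n\},\quad y_j\in u\,\mathcal C_j\ \text{ for all } j\\
& y_1+\dots+y_\nu\le(t+\tfrac12)\,u\\
\text{and} & e_{\kappa_B+1}(x_B^2)\le\big(y_j-c_j(\kappa)u\big)^2.
\end{array}\tag{2.2}
$$

The memberships are written as in (2.1). The last constraint is imposed for every group $j$, every profile $\kappa$ of that group, and every block $B$ of the group with $\kappa_B<|B|$.

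**Proposition 2.1.** *For every $x\in\mathbb R^n$, the minimum of (2.2) is $\|x\|_0$. The formulation has degree at most $2g$, has $\lceil n/(gm)\rceil+2$ auxiliary variables, and has at most $n+4+3\lceil n/g\rceil(g+1)^m$ inequalities.*

*Proof.* At a feasible point, $y_j=c_j(\kappa^j)u$ for some profile $\kappa^j$. By the last constraint, each block $B$ of group $j$ has at most $\kappa^j_B$ nonzeros. Hence $\|x\|_0\le\sum_j|\kappa^j|\le t+\frac12$, and so $\|x\|_0\le t$.

Conversely, let $\kappa^j$ record the actual numbers of nonzeros, and set $y_j=c_j(\kappa^j)u$ and $t=\|x\|_0$. For $\kappa=\kappa^j$ the last constraint reads $0\le0$. For every other profile it holds once $u$ is large. The remaining constraints hold by the choice of the codes.

There are $n+4$ inequalities for $u$, $t$ and the sum. The memberships of the $y_j$ contribute at most $\nu((g+1)^m+1)$, and the last constraint contributes at most $\lceil n/g\rceil(g+1)^m$. □

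### 2.2 Two special classes

With $g=1$ and $m=n$, Proposition 2.1 gives a quadratic formulation with three auxiliary variables and exponentially many inequalities. Theorem 1.1 must therefore involve $N$. In two natural classes that contain (1.1), additional constraints are of much less help.

**Proposition 2.2.** *Let (1.2) be exact, with any number of constraints.*

(a) *If all its functions are affine in $x$ for fixed $y$ and affine in $y$ for fixed $x$, then $r\ge n$.*

(b) *If $f$ and the $q_j$ are affine and each $h_l$ is a product of two affine functions, then $r\ge n\log(3/2)$.*

*Proof.* For (a), write each equation as two inequalities and let $\bar x=(\frac12,\dots,\frac12)$. Linear programming duality gives $\omega\ge0$ such that $L=f-\omega^Tq$ satisfies $L(\bar x,y)=n$ for all $y$. Write $L=L_0(x)+\sum_ly_lL_l(x)$ with affine $L_0,\dots,L_r$.

If $r<n$, then $L_1,\dots,L_r$ vanish on a line through $\bar x$. On the segment of this line in $[0,1]^n$ we have $L_0(x)\le\|x\|_0\le n$. Since $L_0(\bar x)=n$ at the midpoint, $L_0=n$ on the whole segment. But one endpoint has a zero entry, a contradiction.

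For (b), fix $S\subseteq[n]$ and consider the feasible pairs $(x,y)$ for which $x\in[0,1]^n$ has support $S$ and $f=|S|$. Choosing a vanishing factor of each $h_l$ covers these pairs by finitely many convex sets. One of them, $P_S$, has dimension at least $|S|$. We claim that every affine subspace $V$ satisfies

$$
\sum_{S:\,P_S\subseteq V}2^{|S|}\le2^{\dim V}.
$$

If some $h_l$ does not vanish identically on $V$, each $P_S\subseteq V$ lies in one of two affine subspaces of smaller dimension, and the claim follows by induction. Otherwise $V$ contains at most one $P_S$. Indeed, a midpoint of points in $P_S$ and $P_{S'}$ with $S\ne S'$ would be feasible, with support $S\cup S'$ and objective value below $|S\cup S'|$. Taking $V=\mathbb R^{n+r}$ gives $3^n\le2^{n+r}$. □

## 3 Counting Zeros on the Pieces

Setting the entries of $x$ in a set $Z$ to zero defines a piece of the problem in the sense of [9]. We study how the number of solutions of a polynomial system varies from piece to piece. For an integer-valued function $\varphi$ on the subsets of a finite set, define its *coefficients* by

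$$
\widehat\varphi(Z)=\sum_{Y\subseteq Z}(-1)^{|Z\setminus Y|}\varphi(Y),\qquad\text{so that}\qquad\varphi(Z)=\sum_{Y\subseteq Z}\widehat\varphi(Y).
$$

These are the coefficients of $\varphi$ as a multilinear polynomial in the indicator vector of $Z$. The *degree* of $\varphi$ is the degree of that polynomial.

### 3.1 A nonzero coefficient forces a critical point

**Lemma 3.1.** *Let $b\ge1$ and $\varepsilon,\rho>0$, and let $H$ be a polynomial on $\mathbb R^b\times\mathbb R^p$ with $H(z,y)\ge(\|y\|^2-\rho)^2$ everywhere. Suppose that for each $z\in\{0,\varepsilon\}^b$ the polynomial $H(z,\cdot)$ has a finite number $\varphi(\{i:z_i=0\})$ of zeros, and that $\widehat\varphi([b])\ne0$. Then there is $\delta_0>0$ such that, for all $\delta\in(0,\delta_0)$ and all $c_1,\dots,c_b>0$, the system*

$$
H=\delta,\qquad\nabla_yH=0,\qquad z_i(\varepsilon-z_i)\Big(\mu\frac{\partial H}{\partial z_i}\Big)^2=c_i,\quad i\in[b],\tag{3.1}
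$$

*has a solution $(z,y,\mu)$ with $z\in(0,\varepsilon)^b$.*

*Proof.* For all small $\delta>0$, two properties hold. First, $\delta$ is a regular value of $H$ on $F\times\mathbb R^p$ for the affine hull $F$ of every face of $[0,\varepsilon]^b$, since a polynomial has finitely many critical values. Second, at every vertex $z$, the compact set $\{y:H(z,y)\le\delta\}$ deformation retracts onto the zeros of $H(z,\cdot)$; see [7]. Its Euler characteristic $\chi$ is therefore the number of these zeros.

Fix such a $\delta$ and suppose that (3.1) has no solution for some $c$. Substitute $z_i=\varepsilon(1-\cos\theta_i)/2$, and put

$$
\Omega=\{(\theta,y)\in[0,\pi]^b\times\mathbb R^p:H\le\delta\}.
$$

This set is compact. We have $(dz_i/d\theta_i)^2=z_i(\varepsilon-z_i)$. In particular, $\partial H/\partial\theta_i=0$ when $\theta_i\in\{0,\pi\}$.

Fix $\sigma\in\{\pm1\}^b$ and let $\psi=\sum_i\sigma_i\sqrt{c_i}\,\theta_i$. We claim that at each point of $\Omega$ there is a direction $v=(v_1,\dots,v_b,v_y)$ with

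$$
d\psi(v)<0,\qquad dH(v)<0\ \text{ if }H=\delta,\qquad\sigma_iv_i<0\ \text{ if }\theta_i\in\{0,\pi\}.\tag{3.2}
$$

There are three cases.

- If $H<\delta$, take $v=(-\sigma,0)$.
- Suppose that $H=\delta$ and some $\theta_i$ lies in $\{0,\pi\}$. Regularity gives a direction with $dH(v)<0$ and $v_i=0$ for all such $i$. Resetting these $v_i$ to large positive multiples of $-\sigma_i$ leaves $dH(v)$ unchanged and makes $d\psi(v)$ negative.
- Suppose that $H=\delta$ and $\theta\in(0,\pi)^b$. Both $d\psi$ and $dH$ are nonzero, so a direction exists unless $d\psi=-\mu\,dH$ for some $\mu>0$. That equation would give a solution of (3.1).

The conditions (3.2) are convex in $v$, and a direction that works at one point works at all nearby points of $\Omega$. A partition of unity thus gives a smooth vector field near $\Omega$ that satisfies (3.2) on $\Omega$.

Let $E_i^\sigma\subseteq\Omega$ be the set where $\theta_i=0$ if $\sigma_i=1$, and where $\theta_i=\pi$ if $\sigma_i=-1$. Put $E^\sigma=\bigcup_iE_i^\sigma$. A trajectory stays in $\Omega$ until it meets the closed set $E^\sigma$, and then leaves at once. It does meet $E^\sigma$, because $\psi$ decreases at a uniform rate on $\Omega$. The meeting time is continuous in the starting point, so $\Omega$ deformation retracts onto $E^\sigma$. This is Ważewski's argument; see [6].

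In the original coordinates all these sets are compact and semialgebraic. Inclusion–exclusion therefore gives

$$
0=\chi(\Omega)-\chi(E^\sigma)=\sum_{I\subseteq[b]}(-1)^{|I|}\chi\Big(\Omega\cap\bigcap_{i\in I}E_i^\sigma\Big).
$$

Multiply by $\sigma_1\cdots\sigma_b$ and sum over $\sigma$. For $I\ne[b]$, the Euler characteristic is independent of some $\sigma_i$, so these terms cancel. The terms with $I=[b]$ are the fibers over the vertices, and they sum to $(-1)^b\widehat\varphi([b])$. This contradicts $\widehat\varphi([b])\neq0$. □

### 3.2 Infinitesimals

We shall evaluate formulations at vectors whose entries have very different magnitudes. It is convenient to do this in a larger ordered field.

For a real closed field $\mathbb L$, let $\mathbb L\langle\tau\rangle$ be the field of Hahn series $\sum_{\alpha\in\mathbb Q}g_\alpha\tau^\alpha$, with $g_\alpha\in\mathbb L$ and well-ordered support. It is real closed, and $\tau$ is positive and smaller than every positive element of $\mathbb L$. Iterating gives $\mathbb L\langle\tau_1,\dots,\tau_e\rangle$, the Hahn field over $\mathbb L$ with exponents in $\mathbb Q^e$, ordered lexicographically from the last coordinate.

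The *valuation* $\operatorname{val}g$ is the least exponent in $g$, with $\operatorname{val}0=\infty$. If $\operatorname{val}g\ge0$, the constant coefficient $\bar g$ is the *residue* of $g$. See [8] for these notions.

We use quantifier elimination and the Tarski–Seidenberg transfer principle [2]. The latter says that a first-order statement with coefficients in a real closed field has the same truth value in every real closed extension. It applies to (1.3). It also applies to Lemma 3.1 once the dimensions, the degree and $\varphi$ are fixed.

Order the rational function field $\mathbb R(a_1,\dots,a_n,c_1,\dots,c_n)$ so that all $a_i$ and $c_i$ are positive, and let $\mathbb F$ be its real closure. The derivations $\partial/\partial a_i$ and $\partial/\partial c_i$ extend to $\mathbb F$, and then coefficientwise to every Hahn field over $\mathbb F$. They never decrease the valuation, and they annihilate all series with real coefficients.

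### 3.3 Few coefficients are nonzero

The point of the next result is that the bound does not depend on $n$.

**Proposition 3.2.** *Let $\mathbb K=\mathbb F\langle\varepsilon,\tau_1,\dots,\tau_e\rangle$ and $\mathbb K_0=\mathbb R\langle\varepsilon,\tau_1,\dots,\tau_e\rangle$. Let $H\in\mathbb K_0[z_1,\dots,z_n,y_1,\dots,y_p]$ have degree at most $D$ and satisfy $H\ge(\|y\|^2-\rho)^2$ on $\mathbb K^{n+p}$ for some $\rho>0$. Suppose there is a function $\varphi$ on the subsets of $[n]$ such that, whenever $z_i\in\{0,\varepsilon,a_i\}$ for all $i$, the polynomial $H(z,\cdot)$ has exactly $\varphi(\{i:z_i=0\})<\infty$ zeros in $\mathbb K^p$. Then for $1\le b\le n$,*

$$
\#\{Z\subseteq[n]:|Z|=b,\ \widehat\varphi(Z)\ne0\}\le(2D+2)^{b+p+1}.
$$

*Proof.* Put $\mathbb K'=\mathbb K\langle\delta\rangle$ and $\mathbb K_0'=\mathbb K_0\langle\delta\rangle$. We regard these as Hahn fields over $\mathbb F$ and $\mathbb R$, respectively. Let $\mathcal Z$ be the family to be counted. Define

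$$
\Lambda=\{(z,y,\mu):H=\delta,\ \nabla_yH=0\},\qquad\eta_i=\mu\frac{\partial H}{\partial z_i},\qquad w_i=z_i(\varepsilon-z_i)\eta_i^2 .
$$

We shall show that distinct members of $\mathcal Z$ give distinct components of the solution set of one polynomial system.

*Step 1: a point for each set.* Let $Z\in\mathcal Z$. Fix $z_j=a_j$ for $j\notin Z$, and apply Lemma 3.1 over $\mathbb K$ to the other coordinates. The resulting $\delta_0\in\mathbb K$ remains valid over $\mathbb K'$ by transfer, and $\delta<\delta_0$. Hence $\Lambda$ has a point $P_Z$ over $\mathbb K'$ with

$$
z_j=a_j\quad(j\notin Z),\qquad0<z_i<\varepsilon\ \text{ and }\ w_i=c_i\quad(i\in Z).\tag{3.3}
$$

In particular, $Z=\{i:\operatorname{val}z_i>0\}$.

*Step 2: every $w_j$ has nonnegative valuation at $P_Z$.* This is clear for $j\in Z$. For $j\notin Z$, apply $\partial=\partial/\partial a_j$ to $H(z,y)=\delta$. Since $\partial$ annihilates $\mathbb K_0'$ and $\nabla_yH=0$, we obtain

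$$
\eta_j=-\sum_{i\in Z}\eta_i\,\partial z_i.
$$

Now $(\partial z_i)^2=-\partial z_i\cdot\partial(\varepsilon-z_i)$, and $\partial$ does not decrease valuations. Therefore, for $i\in Z$,

$$
2\operatorname{val}(\eta_i\,\partial z_i)\ge\operatorname{val}\big(\eta_i^2z_i(\varepsilon-z_i)\big)=\operatorname{val}c_i=0.
$$

Thus $\operatorname{val}\eta_j\ge0$, and so $\operatorname{val}w_j\ge0$.

*Step 3: common coordinates.* Choose a real $(n-b)\times n$ matrix $A$ whose maximal minors are all nonzero. For a $b\times n$ matrix $B$ and $Z\in\mathcal Z$, consider

$$
\det\big(B\,\partial\bar w/\partial c_Z\big),
$$

where $\bar w\in\mathbb F^n$ is the residue of $w$ at $P_Z$. This is a polynomial in $B$ with coefficients in $\mathbb F$. By (3.3), it equals 1 when $B$ selects the coordinates in $Z$. Hence one real matrix $B$ makes all these finitely many determinants nonzero.

At $P_Z$ we have $A\bar z=A_{Z^c}a_{Z^c}$. The Jacobian of $(A\bar z,B\bar w)$ with respect to $(a_{Z^c},c_Z)$ is thus block triangular and nonsingular. So these $n$ residues are algebraically independent over $\mathbb R$. Dividing a polynomial by a coefficient of least valuation and taking residues now shows that, at every $P_Z$,

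$$
\operatorname{val}Q(Az,Bw)=\text{the least valuation of a coefficient of }Q\tag{3.4}
$$

for all nonzero polynomials $Q$ over $\mathbb K_0'$. In particular, the entries of $(Az,Bw)$ are algebraically independent over $\mathbb K_0'$.

*Step 4: a dimension bound.* Over an algebraic closure of $\mathbb K_0'$, take an irreducible component of $\{(z,y):H=\delta,\ \nabla_yH=0\}$. Let $V$ be the Zariski closure of its projection to $z$-space. At a general point, the projection maps the tangent space of the component onto $T_zV$. As $H$ is constant on the component and $\nabla_yH=0$, the vector $\eta$ annihilates $T_zV$.

Thus $(z,\eta)$ lies in the closed conormal variety of $V$, which has dimension $\dim V+(n-\dim V)=n$. Since $w$ is a polynomial function of $(z,\eta)$, the image of $\Lambda$ in $(z,w)$-space has dimension at most $n$. Consequently, at any point of $\Lambda$ over any extension field,

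$$
\begin{gathered}
\text{if }(Az,Bw)\text{ is algebraically independent over }\mathbb K_0',\\
\text{then }(z,w)\text{ is algebraic over }\mathbb K_0'(Az,Bw).
\end{gathered}\tag{3.5}
$$

*Step 5: counting.* Let $\alpha=(\alpha_1,\dots,\alpha_n)$ be indeterminates. Give $\mathbb K_0'(\alpha)$ the Gauss valuation, defined by the right side of (3.4). Fix an extension of it to an algebraic closure $\mathbb M$, and consider the system

$$
(z,y,\mu)\in\Lambda,\qquad(Az,Bw)=\alpha\tag{3.6}
$$

over $\mathbb M$. It has $n-b$ linear equations and $b+p+1$ equations of degree at most $2D+2$.

Bézout's inequality [11] bounds the number of irreducible components of a solution set by the product of the degrees. Here this gives at most $(2D+2)^{b+p+1}$ components. Applying (3.5) to their generic points shows that $z$ is constant on each of them.

Finally, let $Z\in\mathcal Z$. By (3.4), sending $(Az,Bw)$ at $P_Z$ to $\alpha$ is an isomorphism of valued fields over $\mathbb K_0'$. Any two extensions of a valuation to an algebraic closure are conjugate [8]. By (3.5), the isomorphism therefore extends to a valuation-preserving embedding of $\mathbb K_0'(z,w)$ into $\mathbb M$.

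The equations for $(y,\mu)$ that complete this pair $(z,w)$ to a point of $\Lambda$ are solvable in an extension field. By the Nullstellensatz, their images are solvable in $\mathbb M$. So (3.6) has a solution with $\{i:\operatorname{val}z_i>0\}=Z$. Distinct sets give distinct values of $z$, and hence distinct components. □

## 4 Relaxed Formulations

Assume (1.3) from now on. To use Proposition 3.2, we replace the feasible set in $y$ by finitely many stationary points. Let

$$
\mathbb L_0=\mathbb F\langle\varepsilon,t_1,\dots,t_n\rangle,\qquad
\mathbb L_1=\mathbb L_0\langle\beta_0^{-1},\beta_1,\dots,\beta_N,\gamma_1,\dots,\gamma_r\rangle.
$$

For a nonnegative $z\in\mathbb F\langle\varepsilon\rangle^n$, set $x_i=t_iz_i$. Then $0\le x_i\le1$, and $x$ has the same support as $z$. Put $q_0=-\|y\|^2$ and consider

$$
\begin{array}{ll}
\underset{y\in\mathbb L_1^r}{\text{minimize}} & \gamma^Ty\\
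\text{subject to} & q_j(x,y)+\beta_j\ge0,\qquad j=0,\dots,N.
\end{array}\tag{4.1}
$$

A *candidate* is a triple $(I,y,\omega)$ with $I\subseteq\{0,\dots,N\}$, $|I|\le r$, and

$$
q_j(x,y)+\beta_j=0\quad(j\in I),\qquad\sum_{j\in I}\omega_j\nabla_yq_j(x,y)=\gamma.\tag{4.2}
$$

We do not restrict the signs of the multipliers. A candidate is *feasible* if $y$ satisfies all the constraints of (4.1).

**Lemma 4.1.** *For each $I$ there are at most $d^{2r}$ candidates. A feasible candidate exists if and only if $\|z\|_0\le k$.*

*Proof.* The critical values of a polynomial map over $\mathbb L_0$ lie in a proper algebraic set defined over $\mathbb L_0$. The entries of $(\beta,\gamma)$ are algebraically independent over $\mathbb L_0$. Hence $(\beta_I,\gamma)$ is a regular value of the square polynomial map

$$
(y,\omega)\mapsto\Big(-q_I(x,y),\ \sum_{j\in I}\omega_j\nabla_yq_j(x,y)\Big).
$$

All solutions of (4.2) are thus nonsingular, and Bézout's inequality bounds their number by $d^{r+|I|}$. The same reasoning for $y\mapsto-q_I(x,y)$, with $I$ of any size, shows that the active gradients in (4.1) are always linearly independent.

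If $\|z\|_0\le k$, the system in (1.3) has a solution in $\mathbb L_0^r$, which is feasible for (4.1). The feasible set is closed and bounded, so a minimizer exists. By linear independence, the Karush–Kuhn–Tucker conditions hold there with at most $r$ active constraints. This gives a feasible candidate.

Conversely, let $y$ be feasible for (4.1), and regard $\mathbb L_1$ as a Hahn field over $\mathbb L_0\langle\beta_0^{-1}\rangle$. Since $\|y\|^2\le\beta_0$, the vector $y$ has a residue $\bar y$ in that field. It satisfies $q_j(x,\bar y)\ge0$ for $j\ge1$, and (1.3) gives $\|z\|_0\le k$. □

For $J\subseteq\{0,\dots,N\}$, let $\varphi_{I,J}$ be the number of candidates with first entry $I$ that violate every constraint in $J$.

**Proposition 4.2.** *The number $\varphi_{I,J}$ depends only on $Z=\{i:z_i=0\}$. For $b\ge1$, at most $(14d)^{b+2r+|J|+2}$ sets $Z$ of size $b$ have $\widehat\varphi_{I,J}(Z)\ne0$.*

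*Proof.* By quantifier elimination, $\varphi_{I,J}$ is determined by the signs of finitely many real polynomials in $(x,\beta,\gamma)$. Substitute $x_i=t_iz_i$ in one of them. Its terms carry distinct monomials in $(t,\beta,\gamma)$, and the ratio of any two of these is infinite or infinitesimal over $\mathbb F\langle\varepsilon\rangle$. The sign is therefore that of the real coefficient of the largest monomial whose term does not vanish, or zero if all terms vanish. This depends only on $Z$.

Adjoin a further infinitesimal $\rho^{-1}$, and introduce variables $u=(u_j)_{j\in J}$ and $u_*$. Let $H$ be the sum of the squares of the residuals of (4.2) and of the equations

$$
1+u_j^2\big(q_j(x,y)+\beta_j\big)=0\quad(j\in J),\qquad\|(y,\omega,u,u_*)\|^2-\rho=0.
$$

It has degree at most $2d+4$, and at most $2r+|J|+1$ variables besides $z$. Its coefficients are Hahn series with real coefficients.

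The candidates are finite in number, so no new ones appear in $\mathbb L_1\langle\rho^{-1}\rangle$. For each candidate, the equation for $u_j$ has two solutions if constraint $j$ is violated and none otherwise. The equation for $u_*$ then has two solutions. Thus $H(z,\cdot)$ has exactly $2^{|J|+1}\varphi_{I,J}(Z)$ zeros. Proposition 3.2 applies, with $2D+2=4d+10\le14d$. □

## 5 The Lower Bound

We prove Theorem 1.3 by contradiction. Suppose that $\min\{k/d,n-k\}>10^6r\lambda^3$, and set

$$
\ell=8r\lambda,\qquad m=4\ell,\qquad b_0=7m\lambda,\qquad s=2000\,\ell\lambda^2=16000\,r\lambda^3.
$$

Then $k\ge56ds$ and $n\ge k+s$. After fixing the surplus entries of $x$ at zero, we may assume that $n=k+s$.

For every $j\ge r$, the number of subsets of $\{0,\dots,N\}$ with at most $j$ elements is at most

$$
\sum_{i\le j}\binom{N+j}{i}\le\big(\mathrm e(1+N/j)\big)^j\le2^{j\lambda}.\tag{5.1}
$$

In particular, there are at most $2^{r\lambda}d^{2r}<2^\ell$ candidates for each $z$.

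For each $Z\subseteq[n]$, take $z$ to be the binary vector with zero set $Z$, and let $F(Z)$ be its number of feasible candidates. By Lemma 4.1,

$$
F(Z)=0\ \text{ if }|Z|<s,\qquad0<F(Z)<2^\ell\ \text{ if }|Z|\ge s.\tag{5.2}
$$

### 5.1 Restriction to low degree

**Lemma 5.1.** *There is a set $U\subseteq[n]$ of size $2s$ such that every $\varphi_{I,J}$ with $|I|\le r$ and $|J|<m$ has degree at most $b_0$ on the subsets of $U$.*

*Proof.* We have $2r+|J|+2\le2m$ and $14d\le2^{2\lambda}$. By Proposition 4.2 and (5.1), the number of sets of size $b\ge1$ at which one of these functions has a nonzero coefficient is at most

$$
2^{r\lambda}\,2^{m\lambda}\,(14d)^{b+2m}\le2^{6m\lambda}(14d)^b.
$$

A uniformly random $U$ of size $2s$ contains a given such set with probability at most $(2s/n)^b\le(28d)^{-b}$. The expected number of them that lie in $U$ and have size greater than $b_0$ is therefore at most $\sum_{b>b_0}2^{6m\lambda-b}<1$. □

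### 5.2 Approximating the number of feasible candidates

The next step is Razborov's random parity test [16]. We carry it out modulo a power of two, in the spirit of [4], so that it preserves the whole count $F(Z)$.

**Lemma 5.2.** *There are an integer-valued function $P$ of degree at most $b_0$ on the subsets of $U$, and a family $\mathcal B$ of at most $2^{2s-2\ell}$ subsets of $U$, such that for $Z\subseteq U$ outside $\mathcal B$,*

$$
P(Z)\equiv0\pmod{2^m}\iff|Z|<s.
$$

*Proof.* Associate with each candidate the indicator vector $v\in\{0,1\}^{N+1}$ of its violated constraints. Choose independent uniformly random sets $J_1,\dots,J_{3\ell}\subseteq\{0,\dots,N\}$, and define

$$
\Pi(v)=\prod_{i=1}^{3\ell}\Big(1+\prod_{j\in J_i}(1-2v_j)\Big).
$$

Then $\Pi(0)=2^{3\ell}$. For fixed $v\ne0$, the probability that $\Pi(v)\ne0$ is $2^{-3\ell}$.

Let $\mathcal B$ consist of the sets $Z\subseteq U$ that have a candidate with $v\ne0$ and $\Pi(v)\ne0$. Its expected size is at most $2^{2s}2^\ell2^{-3\ell}$. Fix a choice for which its size is at most this number.

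The function $\Pi$ is an integer polynomial in the quantities $2v_j$. Expand it and use $v_j^2=v_j$. The coefficient of $\prod_{j\in J}v_j$ is then divisible by $2^{|J|}$, so only terms with $|J|<m$ survive modulo $2^m$.

Summing $\prod_{j\in J}v_j$ over all candidates gives $\sum_I\varphi_{I,J}(Z)$. Hence the sum of $\Pi(v)$ over all candidates is congruent modulo $2^m$ to an integer combination $P(Z)$ of the functions in Lemma 5.1. Outside $\mathcal B$, this sum equals $2^{3\ell}F(Z)$. The claim follows from (5.2) and $m=4\ell$. □

### 5.3 Proofs of the main results

*Proof of Theorem 1.3.* We show that the function $P$ of Lemma 5.2 cannot exist, following the argument of [1, 17].

Write $\mathsf h$ for the binary entropy. We use the standard inequalities $\binom Mj\ge2^{M\mathsf h(j/M)}/(M+1)$ and $\mathsf h(\frac12-u)\ge1-4u^2$. They show that the number of multilinear monomials of degree at most $s-b_0-1$ in $2s$ variables is at least

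$$
\binom{2s}{s-b_0-1}\ge\frac{2^{\,2s-2(b_0+1)^2/s}}{2s+1}>2^{2s-2\ell}.
$$

For the last step, $b_0+1\le29\ell\lambda$ gives $2(b_0+1)^2/s<\ell$. Also $\ell\ge24$ and $\lambda\le\ell/8$ give $2s+1\le63\ell^3<2^\ell$.

It follows that some nonzero rational multilinear polynomial $Q$ of degree at most $s-b_0-1$ vanishes on $\mathcal B$. Scale it so that its coefficients are integers, not all even.

The product $PQ$ has degree less than $s$ and is divisible by $2^m$ at every set of size less than $s$. By the formula for the coefficients in Section 3, all its coefficients are divisible by $2^m$. So $PQ\equiv0\pmod{2^m}$ everywhere.

Now let $|Z|\ge s$. Either $Z\in\mathcal B$ and $Q(Z)=0$, or $P(Z)\not\equiv0\pmod{2^m}$. In both cases $Q(Z)$ is even. The function $Y\mapsto Q(U\setminus Y)$ thus has degree less than $s$ and is even at every set of size at most $s$. All its coefficients are even, so $Q$ is even everywhere. But then all coefficients of $Q$ are even, a contradiction. □

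*Proof of Theorem 1.1.* The case $n=1$ is trivial. Otherwise let $k=\lfloor n/2\rfloor\ge n/3$. Replace the equations in (1.2) by $-\sum_lh_l^2\ge0$, and add the inequality $k-f\ge0$. The resulting $N+2$ inequalities have degree at most $2d$ and satisfy (1.3). Theorem 1.3 gives

$$
\frac n{6d}\le10^6\,r\,\Big\lceil\log\Big(16d\Big(1+\frac{N+2}r\Big)\Big)\Big\rceil^3,
$$

which implies the claim. □

*Proof of Corollary 1.2.* The lower bound in (b) is immediate from Theorem 1.1. For (a), the ratio $R=n/r$ satisfies $R\le Cd\log^3(1+d+KR)$. If $R\le d^2$, this gives $R=O_K(d\log^3d)$. If $R>d^2$, it gives $\sqrt R\le C\log^3((K+2)R)$, so $R=O_K(1)$.

For the upper bounds, use Proposition 2.1 with $g=\lfloor d/2\rfloor$. Taking $m=1$ gives at most $13n+4\le17n$ inequalities and $O(n/d)$ auxiliary variables. Taking $m=\lfloor\log n/\log(g+1)\rfloor$ gives at most $3n^2+n+4\le n^3$ inequalities and $O(n\log d/(d\log n))$ auxiliary variables. □

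## 6 Conclusions and Outlook

The step from the full to the half complementarity formulation in [9] reduced the number of auxiliary variables from $3n$ to $n$. No further reduction is possible among bilinear formulations, and only a constant factor can be gained with bounded degree and linearly many inequalities. With polynomially many inequalities, the product of the degree and the number of auxiliary variables is still $\Omega(n/\log^3n)$. These bounds concern size only, and we make no claim that (2.2) is useful in computation.

Two gaps remain. For fixed degree, the bounds in Corollary 1.2(b) differ by a factor of order $\log^2n$. For formulations whose only nonlinear constraints are vanishing products of two affine functions, the least number of auxiliary variables lies between $n\log(3/2)$ and $n$, and we do not know its asymptotic value.
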